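\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\title[Sharp lower bounds in time-periodic gradient tracking]
{Sharp lower bounds for second-order block-diagonal preconditioners and weighted majorants in time-periodic gradient tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
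In this paper, the time-periodic parabolic optimal control problem with a desired gradient is studied for variable coefficients on the unit square or cube. For a desired state, block-diagonal preconditioners made of reaction--diffusion operators are known to be robust in all parameters. We prove that this is impossible for a desired gradient. For each Fourier mode, both in the continuous setting and for linear elements on uniform grids, the worst-case condition number of the best block-diagonal preconditioner with second-order blocks is determined up to absolute constants, as a function of all parameters. The blocks may be arbitrary reaction--diffusion matrices or positive definite H-matrices, even dense ones. The largest value over all cost parameters and modes is of order $\min\{\overline\nu/\underline\nu,h^{-1}\}^{1/2}$, where $\overline\nu/\underline\nu$ is the contrast of the diffusion coefficient and $h$ is the mesh size. The lower bound comes from a two-phase laminate, and preconditioners attaining it are constructed. The continuous version of the same law governs the efficiency, over all conforming approximations, of weighted functional majorants in weighted $H^1$-norms. The optimal weights also yield guaranteed two-sided bounds for the cost.
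\end{abstract}

\maketitle

\section{Introduction}

In this work, we determine how robust the usual preconditioners and functional error bounds can be made for a time-periodic parabolic optimization problem whose target is a gradient. Wolfmayr \cite{W} derived minorants and majorants for two cost functionals subject to the equation $\sigma\partial_ty-\nabla\cdot(\nu\nabla y)=u$. Optimization problem I tracks a desired state, and optimization problem II tracks a desired gradient. The motivation comes from electromagnetics, where $\nu$ and $\sigma$ jump by orders of magnitude between materials, and where laminated materials are common.

The multiharmonic finite element method leads to one saddle point system for each Fourier mode. For problem I, there is a block-diagonal preconditioner for the minimal residual (MinRes) method whose blocks are reaction--diffusion matrices, and whose condition number is bounded independently of the mesh size $h$, the cost parameter $\lambda$, the frequency $k\omega$ and both coefficient functions, see \cite{KKLWZ,LW}. The preconditioners for problem II in \cite[Section 6]{W} are derived for constant coefficients. They contain Schur complements, which are replaced by reaction--diffusion matrices in the computations, so that a multilevel method can be applied. The two-sided bounds of \cite{W} allow variable coefficients, but their efficiency is examined only numerically, for $\nu=\sigma=1$. It is natural to ask whether a better choice of blocks, or of weights in the bounds, makes problem II as well behaved as problem I.

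We show that no such choice exists. On the unit square or cube, and for uniform grids, the best condition number that can be guaranteed with blocks of second order is of order $\sqrt\Theta$, where
\begin{align}\label{Theta}
 \Theta=\max\Bigg\{1,\ \frac{\min\big\{1,\ \sqrt\lambda\,\overline\nu,\ (\sqrt\lambda\,k\omega\underline\sigma)^{-1}\big\}}{\max\big\{h,\ \sqrt\lambda\,\underline\nu\big\}}\Bigg\}.
\end{align}
Here, $\underline\nu\le\nu\le\overline\nu$ and $\sigma\ge\underline\sigma$, we read $1/0$ as $\infty$, and $h=0$ stands for the continuous problem. The constants are absolute. The lower bound allows blocks that depend on the data in any way. It covers anisotropic reaction--diffusion matrices as well as all positive definite diagonally dominant matrices and Stieltjes matrices, without any sparsity assumption. We also prove that, in the worst case, the efficiency index of every weighted functional majorant, with respect to every weighted $H^1$-norm, varies over the conforming approximations by a factor of order at least $\sqrt\Theta$. This order is attained by the square root of the gap between a guaranteed majorant and a guaranteed minorant of the cost.

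Robust block-diagonal preconditioners were characterized by Zulehner \cite{Z}, see also \cite{BSZ}. That characterization is implicit, and it leaves open whether the blocks can be chosen from a given class. MinRes preconditioners for time-periodic problems with observation in energy spaces were considered in \cite{KK}. Blocks of fourth order are used in \cite{MNN} to obtain robustness under limited observation. The approximability of single element matrices by diagonally dominant ones is discussed in \cite{AST}. For functional a posteriori estimates we refer to \cite{Repin}, for elliptic problems with a desired gradient to \cite{GHR}, and for the time-periodic optimality system of problem I to \cite{LRW}. We are not aware of an earlier lower bound for a whole class of preconditioners or majorants for problem II.

Our proofs use three classical tools: harmonic coordinates for layered media (see, e.g., \cite{BCO}), a variant of the contraction property of Dirichlet forms (see \cite{FOT}), and the ground state substitution, as it is used for the landscape function in \cite{ADFJM}.

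The paper is organized as follows. Section~\ref{Sec:Problem} introduces the problem and the class of blocks, and states the main theorem. The lower bound is proved in Section~\ref{Sec:Lower}, and the matching preconditioners are derived in Section~\ref{Sec:Upper}. Section~\ref{Sec:Cost} treats minorants and majorants. Section~\ref{Sec:Concl} discusses what remains open.

\section{The optimization problem, second-order blocks and the main result}
\label{Sec:Problem}

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$. For a desired gradient $\bg_d\in[L^2(\Omega\times(0,T))]^d$ and $\lambda>0$, problem II of \cite{W} is to minimize
\begin{align*}
 \frac12\int_0^T\!\!\int_\Omega\big(|\nabla y-\bg_d|^2+\lambda u^2\big)\,dx\,dt
\end{align*}
subject to
\begin{align*}
 \sigma\partial_ty-\nabla\cdot(\nu\nabla y)=u\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y(T).
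\end{align*}
The coefficients are measurable and satisfy
\begin{align}\label{coeff}
 0<\underline\nu\le\nu(x)\le\overline\nu,\qquad 0<\underline\sigma\le\sigma(x)\le\overline\sigma .
\end{align}

\subsection{Preliminaries}

We set $V_0=H^1_0(\Omega)$. For $1/h\in\{2,3,\dots\}$, we divide $\Omega$ into cubes of side $h$, and each cube into the $d!$ Kuhn simplices around its diagonal in the direction $(1,\dots,1)$. The vertices of such a simplex form a path that takes one step in each coordinate direction. The space $V_h\subset V_0$ consists of the continuous, piecewise linear functions, and $I$ denotes nodal interpolation. For $h=0$, $I$ is the identity. For $h>0$, we assume that $\nu$ and $\sigma$ are constant on each simplex. Functions are complex-valued, and $\|\cdot\|$ is the $L^2(\Omega)$-norm.

We identify sesquilinear forms on $V_h$ with operators, and write $Q(v,z)=\langle Qv,z\rangle$ and $Q(v)=Q(v,v)$. For a weight $w$, let
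\begin{align*}
 K_w(v,z)=\int_\Omega w\,\nabla v\cdot\nabla\bar z\,dx,\qquad M_w(v,z)=\int_\Omega w\,v\bar z\,dx,\qquad K=K_1,\quad M=M_1 .
\end{align*}
For a positive form $Q$, we put $\|v\|_Q=Q(v)^{1/2}$ and $\|f\|_{Q^{-1}}=\sup_{0\ne z\in V_h}|\langle f,z\rangle|/\|z\|_Q$. The constants $c,C>0$, and those hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$, are absolute.

\subsection{The optimality system of a Fourier mode}

Let $\omega=2\pi/T$, and expand $y=\sum_{k\ge0}\re(y_ke^{ik\omega t})$, and likewise $u$ and $\bg_d$. The modes decouple. We fix $k\ge0$, drop this index, and denote the Fourier coefficient of $\bg_d$ by $\bg$. Let
\begin{align*}
 a=\sqrt\lambda\,\nu,\qquad b=\sqrt\lambda\,k\omega\sigma,\qquad p=\sqrt\lambda\,u,\qquad B=K_a+iM_b ,
\end{align*}
and let $\underline a,\overline a,\underline b$ be the bounds for $a$ and $b$ given by \eqref{coeff}. The optimal cost of the mode is
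\begin{align*}
 \cJ^*=\min\Big\{\tfrac12\|\nabla y-\bg\|^2+\tfrac12\|p\|^2:\ By=Mp\Big\}.
\end{align*}
With $\langle f,z\rangle=\int_\Omega\bg\cdot\nabla\bar z\,dx$, the optimality system in $V_h\times V_h$ is
\begin{align}\label{system}
 \cA\begin{pmatrix}y\\p\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix},\qquad \cA=\begin{pmatrix}K&B^*\\B&-M\end{pmatrix}.
\end{align}
This is the system of \cite[Section 5.2]{W} in complex notation, the adjoint state there being $-\sqrt\lambda\,p$. We have
\begin{align}\label{energy}
 \re\langle\cA(y,p),(y,-p)\rangle=K(y)+M(p)\qquad\forall\,y,p\in V_h .
\end{align}
Hence $\cA$ is injective. It is invertible also for $h=0$, since $B$ is invertible and $M$ is compact.

For a positive definite $\cP=\diag(P,R)$, the condition number is
\begin{align*}
 \kappa(\cP^{-1}\cA)=\sup_{U\ne0}\frac{\|\cA U\|_{\cP^{-1}}}{\|U\|_\cP}\Big/\inf_{U\ne0}\frac{\|\cA U\|_{\cP^{-1}}}{\|U\|_\cP}.
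\end{align*}
For $h>0$, it is the ratio of the largest and the smallest modulus of an eigenvalue of $\cP^{-1}\cA$.

\subsection{Blocks of second order}

\begin{definition}\label{def:second}
A coercive Hermitian form $Q$ on $V_h$ is of \emph{second order} in the following cases.
\begin{itemize}
\item For $h>0$, $Q(v)$ is a finite sum of terms $|\ell(v)|^2$. Each linear functional $\ell$ depends only on the values of $v$ at two arbitrary nodes, or only on its values at the vertices of one simplex.
\item For $h=0$, $Q(v)=\int_\Omega\mathbf q(x)(v,\nabla v)\cdot\overline{(v,\nabla v)}\,dx$, where $\mathbf q$ is a bounded, measurable field of positive semidefinite Hermitian matrices of size $d+1$.
\end{itemize}
\end{definition}

For $h>0$, the class contains every positive definite matrix assembled from positive semidefinite element matrices. It also contains every symmetric positive definite H-matrix, since such a matrix is a sum of positive semidefinite rank-one matrices supported on at most two indices, see \cite{BCPT}. Positive definite diagonally dominant matrices and Stieltjes matrices are special cases.

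\begin{theorem}\label{thm:main}
For all $\lambda>0$, $k\ge0$, $\omega>0$, all bounds in \eqref{coeff}, and $h=0$ or $1/h\in\{2,3,\dots\}$,
\begin{align*}
 c\sqrt\Theta\ \le\ \sup_{\nu,\sigma}\ \inf_{P,R\text{ of second order}}\ \kappa\big(\diag(P,R)^{-1}\cA\big)\ \le\ C\sqrt\Theta ,
\end{align*}
where $\Theta$ is given by \eqref{Theta}. The supremum is taken over the coefficients that satisfy \eqref{coeff} and, if $h>0$, are constant on each simplex. The lower bound holds for $\sigma=\underline\sigma$ and a coefficient $\nu(x_1)$ with at most two values.
\end{theorem}

We always have $\Theta\le\min\{\overline\nu/\underline\nu,h^{-1}\}$. For $h>0$, equality holds if $k=0$ and $\sqrt\lambda\,\underline\nu=h$. For $h=0$, it holds for every fixed mode once $\lambda$ is small enough.

\section{A laminate leading to the lower bound}
\label{Sec:Lower}

The idea is as follows. In a laminate of contrast $\rho$, a robust preconditioner needs $P(\psi)R(\psi)\gtrsim\rho^2$ for suitable bumps $\psi$ whose size is comparable to the layer width. However, $P$ has to be small on slowly varying functions, and $R$ has to be small on functions that change sign from one stiff layer to the next. For forms of second order, this forces $P(\psi)\lesssim1$ and $R(\psi)\lesssim\rho$ on average.

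\subsection{Two auxiliary results}

We denote the two Schur complements by
\begin{align*}
 S_1(y)=K(y)+\|By\|_{M^{-1}}^2,\qquad S_2(p)=M(p)+\|B^*p\|_{K^{-1}}^2 .
\end{align*}
For $h=0$, the value $S_1(y)=\infty$ is allowed.

\begin{lemma}\label{lem:schur}
If $\cP=\diag(P,R)$ satisfies $\|U\|_\cP\le\|\cA U\|_{\cP^{-1}}$ for all $U$, then $P\le S_1$ and $R\le S_2$.
\end{lemma}

\begin{proof}
Let $(z,q)=\cA^{-1}(Py,0)$. The assumption gives $\|z\|_P\le\|y\|_P$. By \eqref{energy}, $K(z)+M(q)=\re P(y,z)\le P(y)$. Therefore,
\begin{align*}
 P(y)=K(z,y)+\langle B^*q,y\rangle\le\big(K(z)+M(q)\big)^{1/2}S_1(y)^{1/2}\le P(y)^{1/2}S_1(y)^{1/2}.
\end{align*}
Similarly, $(z,q)=\cA^{-1}(0,-Rp)$ satisfies $K(z)+M(q)\le R(p)$, and so $R(p)=M(q,p)-\langle Bz,p\rangle\le R(p)^{1/2}S_2(p)^{1/2}$.
\end{proof}

The next lemma says that a form of second order grows at most quadratically with the frequency of a modulation. It is the only property of the class needed for Theorem~\ref{thm:main}.

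\begin{lemma}\label{lem:mod}
Let $t(x)=(t_1(x_1),\dots,t_d(x_d))$ and $u$ be real and Lipschitz, with $u=0$ on the boundary. Let $G:\mathbb R^d\to[-1,1]$ have Lipschitz constant at most $m$, where $m\ge1$, and suppose that $|t|\le r_0$ wherever $G\circ t\ne0$. Then every form $Q$ of second order satisfies
\begin{align*}
 Q\big(I(u\cdot G\circ t)\big)\lesssim(1+r_0)^2m^2\Big(Q(Iu)+\sum_{j=1}^dQ\big(I(t_ju)\big)\Big).
\end{align*}
\end{lemma}

\begin{proof}
Put $F=G\circ t$. Let $h>0$, and let $\ell$ be one of the functionals of $Q$, with node set $\mathcal N$. We claim that
\begin{align}\label{affine}
 F=c_0+\sum_{j=1}^dc_jt_j\ \text{ on }\mathcal N,\qquad |c_j|\le m\ \ (j\ge1),\qquad|c_0|\le1+\sqrt d\,mr_0 ,
\end{align}
with coefficients that depend on $\ell$. If $F$ vanishes on $\mathcal N$, we take them all to be zero. Otherwise, for two nodes, we interpolate $G$ by an affine function whose gradient is parallel to the segment between their images under $t$. For a simplex, we let $c_j$ be the difference of $F$ divided by the difference of $t_j$ along the step in direction $j$. A quotient $0/0$ is read as zero. In both cases, the bound for $c_0$ follows by evaluating at a node where $F\ne0$.

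By \eqref{affine}, $\ell(I(uF))=c_0\ell(Iu)+\sum_jc_j\ell(I(t_ju))$. The Cauchy--Schwarz inequality and summation over $\ell$ give the assertion.

For $h=0$, we have $|\partial_jF|\le m|t_j'|$ almost everywhere. Hence $\partial_jF=c_j(x)t_j'$ with $|c_j|\le m$, and we may take $c_j=0$ where $F=0$. The function $c_0=F-\sum_jc_jt_j$ obeys the bound in \eqref{affine}, and almost everywhere
\begin{align*}
 \big(uF,\nabla(uF)\big)=c_0\,(u,\nabla u)+\sum_jc_j\,\big(t_ju,\nabla(t_ju)\big).
\end{align*}
We conclude in the same way, using the seminorm defined by $\mathbf q(x)$ and integrating.
\end{proof}

\subsection{The coefficient}\label{SSec:Laminate}

Since $\kappa\ge1$, we may assume that $\Theta\ge60$. Let $\varepsilon=\underline a$ if $h=0$, and $\varepsilon=h\lceil\underline a/h\rceil$ if $h>0$. Then $\underline a\le\varepsilon\le2\max\{h,\underline a\}$. Let $n$ be the largest integer with
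\begin{align*}
 30\,n^2\varepsilon\le\min\{1,\overline a,1/\underline b\},
\end{align*}
and put $\rho=n^2$. We have $n\ge1$ and $\rho\ge\Theta/240$. We choose $b=\underline b$ and
\begin{align*}
 a(x)=\varepsilon\ \text{ if }\lfloor x_1/\varepsilon\rfloor\text{ is even},\qquad a(x)=\rho\varepsilon\ \text{ if }\lfloor x_1/\varepsilon\rfloor\text{ is odd}.
\end{align*}
These coefficients are admissible. We call the two kinds of layers soft and stiff.

We now take $x/\varepsilon$ as the new spatial variable and $\varepsilon p$ as the new second unknown. Up to the common factor $\varepsilon^{d-2}$, the operator $\cA$ keeps its form, with $a/\varepsilon$ and $\varepsilon b$ in place of $a$ and $b$. Definition~\ref{def:second} is invariant under this change. Keeping the old symbols, we work in the rest of this section with
\begin{align}\label{scaled}
 \Omega=(0,L)^d,\quad L\ge30\rho,\qquad a\in\{1,\rho\},\qquad0\le b\le1/\rho,\qquad h=0\ \text{ or }\ 1/h\in\mathbb N .
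\end{align}
The layers have width one, the first layer is soft, and $b$ is constant.

The cases $h=0$ and $h>0$ can be treated together. For $h>0$, let $\partial_j$ and $\partial_j^-$ be the forward and backward difference quotients, and let $\int_h$ be $h^d$ times the sum over the nodes. Let $a_1(x_1)$ be the value of $a$ on $(x_1,x_1+h)$, and let $\tilde a(x_1)$ be the mean of the two one-sided values of $a$ at $x_1$. Then, with functions extended by zero,
\begin{align}\label{stencil}
 K_a(v,z)=\int_h\Big(a_1\,\partial_1v\,\partial_1\bar z+\tilde a\sum_{j\ge2}\partial_jv\,\partial_j\bar z\Big),\qquad K(z)=\int_h\sum_{j}|\partial_jz|^2 .
\end{align}
Indeed, on a simplex the $j$th derivative is the difference quotient along its edge in direction $j$. An interior edge in this direction belongs to $d!$ simplices of volume $h^d/d!$. The mesh is symmetric about the midpoint of the edge, so for $j\ge2$ half of these simplices lie on either side of the plane $x_1=\text{const}$ containing it. Moreover, $\|z\|^2\le\int_h|z|^2\le(d+2)\|z\|^2$. For $h=0$, the same formulas hold with derivatives, the usual integral, and $a_1=\tilde a=a$.

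\subsection{Estimates for local bumps}

Let $\chi$ be the continuous, piecewise linear function with the values $0,1,1,-1,-1,0$ at the points $0,1,\dots,5$, extended by zero. It is constant on every stiff layer. It is odd about $5/2$, whereas $a$ is even about this point. We write $x=(x_1,x')$, set $\varphi(x')=\prod_{j\ge2}(1-|x_j-1|)_+$, and define the $\rho^d$ bumps
\begin{align*}
 \psi_{r,s}=I\big(\chi(x_1-6r)\,\varphi(x'-2s)\big),\qquad(r,s)\in\{\rho,\dots,2\rho-1\}^d .
\end{align*}
Their supports have disjoint interiors and lie in $[6\rho,12\rho]\times[2\rho,4\rho]^{d-1}$.

\begin{proposition}\label{prop:bumps}
In the setting \eqref{scaled}, let $P$ and $R$ be of second order.
\begin{enumerate}
\item[(i)] If $P\le S_1$, then $\sum_{r,s}P(\psi_{r,s})\lesssim\rho^d$.
\item[(ii)] If $R\le S_2$, then $\sum_{r,s}R(\psi_{r,s})\lesssim\rho^{d+1}$.
\item[(iii)] Every bump satisfies $K(\psi_{r,s})\lesssim1$ and $K_a(\psi_{r,s})\gtrsim\rho$.
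\end{enumerate}
\end{proposition}

\begin{proof}
(i) We extend $a$ periodically and introduce the harmonic coordinate $X(x_1)=\int_0^{x_1}a^{-1}$. It satisfies $x_1/2\le X\le x_1$ for $x_1\ge0$. Put $t(x)=(X(x_1),x')/\rho$. Fix a smooth function $\Phi$ that equals one on $[2,12]^d$ and is supported in $(1,13)^d$. Then $u=\Phi\circ t$ equals one on the supports of all bumps, and its own support lies in $(0,26\rho)^d$.

Let $y$ be one of the functions $Iu$ and $I(t_ju)$. Then $y=I(Y\circ t)$, where $Y$ is one of $d+1$ fixed smooth functions. Hence $|y|\lesssim1$ and $|\partial_jy|\lesssim\rho^{-1}$. Since $aX'=1$, the flux $a_1\partial_1y(x)$ equals $\rho^{-1}$ times the first partial derivative of $Y$, taken at a point within distance $h/\rho$ of $t(x)$. It follows that
\begin{align*}
 |\partial_1^-(a_1\partial_1y)|\lesssim\rho^{-2},\qquad|\tilde a\,\partial_j^-\partial_jy|\lesssim\rho\cdot\rho^{-2}\ \ (j\ge2),\qquad|by|\lesssim\rho^{-1}.
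\end{align*}
These functions are supported in a set of volume $O(\rho^d)$. Summation by parts in \eqref{stencil} yields $\|By\|_{M^{-1}}^2\lesssim\rho^{d-2}$. Thus,
\begin{align*}
 P(y)\le S_1(y)\lesssim\rho^{d-2}.
\end{align*}

For any choice of signs, define $G$ by $G(t(x))=\sum_{r,s}\pm\chi(x_1-6r)\varphi(x'-2s)$. The right-hand side varies with $x_1$ only in the soft layers, where $X'=1$. Therefore, $G$ has Lipschitz constant $O(\rho)$. It is bounded by one and supported in $[2,12]^d$. Lemma~\ref{lem:mod} gives
\begin{align*}
 P\Big(\sum_{r,s}\pm\psi_{r,s}\Big)=P\big(I(u\cdot G\circ t)\big)\lesssim\rho^2\rho^{d-2}.
\end{align*}
Averaging over all signs removes the mixed terms and proves (i).

(ii) We divide the indices $s$ into cubes $\Sigma=s_0+\{0,\dots,n-1\}^{d-1}$. Fix one such cube and one index $r$, and write $\chi_r=\chi(\cdot-6r)$. Fix a smooth function $\Psi$ that equals one on $[0,2]^{d-1}$ and is supported in $(-1,3)^{d-1}$. This time we put
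\begin{align*}
 t(x)=\big(0,(x'-2s_0)/n\big),\qquad u(x)=\chi_r(x_1)\,\Psi\big((x'-2s_0)/n\big).
\end{align*}
Let $p$ be one of the functions $Iu$ and $I(t_ju)$. Then $p=I(\chi_r(x_1)\phi(x'))$, where $|\phi|\lesssim1$ and $|\partial_j^-\partial_j\phi|\lesssim n^{-2}=\rho^{-1}$. It is supported in a box $Z\subset\Omega$ with integer vertices, of length $5$ in the first direction and $4n$ in the others. In particular, $M(p)\lesssim n^{d-1}$. By \eqref{stencil}, for $z\in V_h$,
\begin{align*}
 \langle B^*p,z\rangle=\int_ha_1\,\partial_1\chi_r\,\phi\,\partial_1\bar z-\sum_{j\ge2}\int_h\tilde a\,\chi_r\,(\partial_j^-\partial_j\phi)\,\bar z-ib\int_Zp\,\bar z\,dx .
\end{align*}
Each of the three terms is $O(n^{(d-1)/2}\|\nabla z\|)$, for the following reasons.
\begin{itemize}
\item In the first term, $|a_1\partial_1\chi_r|\le2$, because $\chi_r$ is constant on the stiff layers.
\item In the second term, the factor in front of $\bar z$ is $O(1)$. By parity, its sum (or integral) over $x_1$ vanishes for every $x'$. We may therefore replace $z$ by $z-z(6r,x')$. On the slab $6r\le x_1\le6r+5$, the (discrete) $L^2$-norm of this difference is $O(\|\nabla z\|)$.
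\item In the third term, $\int_Zp\,dx=\int_hp=0$. Poincar\'e's inequality on $Z$ bounds the term by $Cbn\|p\|\|\nabla z\|$, and $bn\le1$.
\end{itemize}
Hence $R(p)\le S_2(p)\lesssim n^{d-1}$.

For any signs, we have $\sum_{s\in\Sigma}\pm\varphi(x'-2s)=G(t(x))$ for a function $G$ with $|G|\le1$ and Lipschitz constant $O(n)$. This sum vanishes unless $t(x)\in\{0\}\times[0,2]^{d-1}$. Lemma~\ref{lem:mod} and averaging over the signs give
\begin{align*}
 \sum_{s\in\Sigma}R(\psi_{r,s})\lesssim n^2n^{d-1}=\rho\,|\Sigma| .
\end{align*}
Summation over $r$ and $\Sigma$ proves (ii).

(iii) The bumps have bounded gradients and supports of bounded volume. For the second estimate, we keep in \eqref{stencil} only the terms with $j=2$ and $1\le x_1-6r\le2$. There, $\tilde a\ge\rho/2$ and $\chi(x_1-6r)=1$, and the (discrete) $L^2$-norm of $\partial_2\varphi$ is bounded from below.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
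Let $P$ and $R$ be of second order. After multiplying $\cP$ by a positive number, we have $\|U\|_\cP\le\|\cA U\|_{\cP^{-1}}\le\kappa\|U\|_\cP$ with $\kappa=\kappa(\cP^{-1}\cA)$. Lemma~\ref{lem:schur} gives $P\le S_1$ and $R\le S_2$. Moreover, every bump $\psi$ satisfies
\begin{align}\label{cont}
 K_a(\psi)=\re\langle\cA(\psi,0),(0,\psi)\rangle\le\kappa\,P(\psi)^{1/2}R(\psi)^{1/2}.
\end{align}
We sum over the bumps and apply the Cauchy--Schwarz inequality. Proposition~\ref{prop:bumps} yields $\rho^{d+1}\lesssim\kappa\,\rho^{d/2}\rho^{(d+1)/2}$. Hence $\kappa\gtrsim\sqrt\rho\gtrsim\sqrt\Theta$.
\end{proof}

\begin{remark}
Suppose that $P\le P'\le\gamma P$ and $R\le R'\le\gamma R$, where $P$ and $R$ are of second order. The condition numbers of the two preconditioners differ by at most the factor $\gamma$. So the lower bound $c\sqrt\Theta/\gamma$ applies to spectrally equivalent realizations of second-order blocks, such as uniformly convergent linear multilevel cycles.
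\end{remark}

\section{Preconditioners attaining the lower bound}
\label{Sec:Upper}

We return to $\Omega=(0,1)^d$ and to arbitrary admissible coefficients. The following criterion is a variant of the one in \cite{Z}, in which the two constants are kept apart.

\begin{lemma}\label{lem:stab}
Suppose that $K\le P$, $M\le R$, and that for all $y,p\in V_h$,
\begin{align}
 P(y)&\le\gamma\big(K(y)+\|By\|_{R^{-1}}^2\big),\label{condP}\\
 R(p)&\le\gamma\big(M(p)+\|B^*p\|_{P^{-1}}^2\big),\label{condR}\\
 |\langle By,p\rangle|&\le\beta\,\|y\|_P\|p\|_R .\label{condB}
\end{align}
Then $(3\gamma+1)^{-1}\|U\|_\cP\le\|\cA U\|_{\cP^{-1}}\le(1+\beta)\|U\|_\cP$ for all $U$.
\end{lemma}

\begin{proof}
The upper estimate follows by splitting $\cA$ into its diagonal and off-diagonal parts. Let $U=(y,p)$, $(f_1,f_2)=\cA U$ and $N=\|\cA U\|_{\cP^{-1}}$. By \eqref{energy}, $K(y)+M(p)\le N\|U\|_\cP$. The two equations give
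\begin{align*}
 \|B^*p\|_{P^{-1}}\le\|f_1\|_{P^{-1}}+K(y)^{1/2},\qquad\|By\|_{R^{-1}}\le\|f_2\|_{R^{-1}}+M(p)^{1/2}.
\end{align*}
Adding \eqref{condP} and \eqref{condR}, we obtain $\|U\|_\cP^2\le\gamma(3N\|U\|_\cP+2N^2)$. This implies $\|U\|_\cP\le(3\gamma+1)N$.
\end{proof}

\subsection{Definition of the blocks}

Let $D=K_a+M_b$. We distinguish two cases.

\emph{Case 1: $\overline a\ge\min\{1,1/\underline b\}$.} We set $\Lambda=\min\{1,1/\underline b\}$, $\delta=\min\{\Lambda,\max\{h,\underline a\}\}$ and
\begin{align}\label{prec1}
 P=K+\Lambda^{-1}D,\qquad R=M+\delta D .
\end{align}

\emph{Case 2: $\overline a<\min\{1,1/\underline b\}$.} We set $\Lambda=\max\{h,\overline a\}$, $\delta=\max\{h,\underline a\}$ and
\begin{align}\label{prec2}
 P=K+\Lambda^{-1}M_{b\theta},\qquad R=M+\delta D .
\end{align}
The weight $\theta$ is obtained from the scalar Neumann problem
\begin{align}\label{neumann}
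 -\nabla\cdot(a\nabla\vartheta)+(b+\Lambda^{-1})\vartheta=b\quad\text{in }\Omega .
\end{align}
For $h=0$, we take the weak solution and put $\theta=\vartheta$. For $h>0$, let $\phi_i$ be the nodal basis functions, including those on the boundary. Put $m_i=\int_\Omega\phi_i\,dx$, $b_i=\int_\Omega b\phi_i\,dx$ and $k_{ij}=-K_a(\phi_i,\phi_j)$. On Kuhn meshes, $k_{ij}\ge0$ for $i\ne j$. We define $\vartheta=\sum_i\vartheta_i\phi_i$ by the lumped equations
\begin{align}\label{lumped}
 \sum_{j\ne i}k_{ij}(\vartheta_i-\vartheta_j)+(b_i+\Lambda^{-1}m_i)\vartheta_i=b_i ,
\end{align}
and let $\theta$ be, on each simplex, the maximum of $\vartheta$ over that simplex.

For $k=0$, we have $\theta=0$. For $k\ge1$, the maximum principle gives $0<\underline b\Lambda/(1+\underline b\Lambda)\le\vartheta\le1$. If $\sigma$ is constant, then $\theta=b\Lambda/(1+b\Lambda)$, and no auxiliary problem has to be solved. Note that $\Lambda/\delta=\Theta$ in both cases.

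\subsection{The condition number}

The next result completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:upper}
The blocks \eqref{prec1} and \eqref{prec2} are of second order and satisfy
\begin{align*}
 c\,\|U\|_\cP\le\|\cA U\|_{\cP^{-1}}\le C\sqrt\Theta\,\|U\|_\cP\qquad\forall\,U\in V_h\times V_h .
\end{align*}
For $h=0$, the two factors can be taken as $1/13$ and $1+\sqrt{2\Theta}$.
\end{proposition}

\begin{proof}
The blocks are reaction--diffusion forms, and $K\le P$ and $M\le R$. We verify the remaining conditions of Lemma~\ref{lem:stab} with $\gamma\lesssim1$ and $\beta\lesssim\sqrt\Theta$, and with $\gamma=4$ and $\beta\le\sqrt{2\Theta}$ if $h=0$. We use that
\begin{align}\label{BD}
 D(v)\le\sqrt2\,|\langle Bv,v\rangle|,\qquad|\langle By,p\rangle|\le\|y\|_D\|p\|_D .
\end{align}

\emph{Step 1: condition \eqref{condR}.} We have $\delta^2K\le C_1R$. This follows from $\delta K\le K_a$ if $\delta\le\underline a$, and otherwise from $\delta\le h$ and the inverse inequality. For $h=0$, $C_1=1$. Since $P\le K+\Lambda^{-1}D$ and $\delta\le\Lambda$, we get $\delta^2P\le(C_1+1)R$. By \eqref{BD},
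\begin{align*}
 R(p)\le M(p)+\sqrt{2(C_1+1)}\,\|B^*p\|_{P^{-1}}\|p\|_R .
\end{align*}
Young's inequality gives \eqref{condR} with $\gamma=2(C_1+1)$.

\emph{Step 2: Case 1.} Condition \eqref{condB} with $\beta=\sqrt\Theta$ follows from \eqref{BD}. We have $M\le\Lambda^2P$, by Friedrichs' inequality if $\Lambda=1$, and by $M\le\Lambda M_b$ if $\Lambda=1/\underline b$. Hence $R\le2\Lambda^2P$, and \eqref{BD} yields $P(y)\le K(y)+2\|By\|_{R^{-1}}\|y\|_P$. This gives \eqref{condP} with $\gamma=4$.

\emph{Step 3: condition \eqref{condB} in Case 2.} Let $\hat R=M+\Lambda D$, so that $R\le\hat R\le\Theta R$. Since $a\le\Lambda$,
\begin{align}\label{Kpart}
 |K_a(y,q)|\le\|y\|_K\|q\|_{\hat R}.
\end{align}
For $k=0$, we have $B=K_a$ and $P=K$, and the proof is complete. Let $k\ge1$. For $h=0$, it suffices by density to consider bounded functions. Testing \eqref{neumann} with $\vartheta|z|^2$ gives
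\begin{align*}
 \Lambda^{-1}\hat R(\vartheta z)=\int_\Omega\big(a\vartheta^2|\nabla z|^2+b\vartheta|z|^2\big)\,dx .
\end{align*}
For $h>0$, let $\hat R_L$ be $\hat R$ with lumped mass terms. Multiplying \eqref{lumped} by $\vartheta_i|z_i|^2$ and summing gives
\begin{align*}
 \Lambda^{-1}\hat R_L\big(I(\vartheta z)\big)=\sum_{i<j}k_{ij}\vartheta_i\vartheta_j|z_i-z_j|^2+\sum_ib_i\vartheta_i|z_i|^2 .
\end{align*}
On each simplex, the lumped mass form lies between $1$ and $d+2$ times the exact one. Put $C_2=1$ for $h=0$ and $C_2=d+2$ for $h>0$. The choices $z=y$ and $z=I(q/\vartheta)$ show that
\begin{align}\label{ground}
 \hat R\big(I(\vartheta y)\big)\le C_2\Lambda^2P(y),\qquad M_{b/\theta}(q)\le C_2\Lambda^{-1}\hat R(q).
\end{align}
We combine the second estimate with $|M_b(y,q)|^2\le M_{b\theta}(y)M_{b/\theta}(q)$ and \eqref{Kpart}. This gives \eqref{condB} with $\beta^2=(1+C_2)\Theta$.

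\emph{Step 4: condition \eqref{condP} in Case 2.} Let $q=I(\vartheta y)$. By \eqref{Kpart} and \eqref{ground},
\begin{align}\label{test}
 \Lambda^{-1}|M_b(y,q)|\le\Lambda^{-1}\big(|\langle By,q\rangle|+|K_a(y,q)|\big)\le\sqrt{C_2}\,\big(\|By\|_{R^{-1}}+\|y\|_K\big)\|y\|_P .
\end{align}
For $h=0$, the left-hand side equals $P(y)-K(y)$. Young's inequality then gives $P(y)\le4K(y)+2\|By\|_{R^{-1}}^2$. For $h>0$, the same argument proves \eqref{condP} once we show that
\begin{align}\label{consistent}
 \re M_b(y,q)\ge c\,M_{b\theta}(y)-C\Lambda K(y).
\end{align}
We prove this on each simplex $E$, where $b$ and $\theta$ are constant. Let $\|\cdot\|_E$ be the $L^2(E)$-norm, and let $C_0$ be a large absolute constant.

Suppose first that $bh^2\ge C_0\Lambda$ on $E$. Since $a\le\Lambda$ and $h\le\Lambda$, equation \eqref{lumped} gives $b_i(1-\vartheta_i)\lesssim\Lambda h^{d-2}$. At the vertices of $E$, we have $b_i\gtrsim bh^d$, and so $1-\vartheta_i\lesssim1/C_0$. We fix $C_0$ so large that this implies $\|y-q\|_E\le\frac12\|y\|_E$. Then $\re\int_Ey\bar q\,dx\ge\frac12\theta\|y\|_E^2$.

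Suppose now that $bh^2<C_0\Lambda$ on $E$. Write $y=y_E+z$, where $y_E$ is the mean value over $E$. Then $q=y_E\vartheta+I(\vartheta z)$. We have $\int_E\vartheta\,dx\ge\theta|E|/(d+1)$, $\|I(\vartheta z)\|_E\lesssim\theta\|z\|_E$ and $\|z\|_E\lesssim h\|\nabla y\|_E$. Therefore,
\begin{align*}
 \re\int_Ey\bar q\,dx\ge\theta\Big(\frac{\|y\|_E^2}{d+1}-C\|y\|_E\|z\|_E\Big)\ge c\,\theta\|y\|_E^2-Ch^2\|\nabla y\|_E^2 .
\end{align*}
Multiplying by $b$ and summing over all simplices proves \eqref{consistent}.
\end{proof}

\begin{remark}
Some restriction on the blocks is necessary in Theorem~\ref{thm:main}. The pair $(P,R)=(K,S_2)$ satisfies Lemma~\ref{lem:stab} with $\gamma=\beta=1$, and hence $\kappa\le8$. The theorem measures what is lost when Schur complement preconditioners are replaced by second-order ones.
\end{remark}

\begin{remark}
In our variables, the simplified preconditioner used for the experiments in \cite{W} is $P=R=M+D$. Let the coefficients be constant. On eigenfunctions of $K$ relative to $M$ whose eigenvalues tend to infinity, $\cP^{-1}\cA$ tends to $\left(\begin{smallmatrix}1/a&1\\1&0\end{smallmatrix}\right)$. This matrix has determinant $-1$ and an eigenvalue larger than $1/a$. Thus $\liminf_{h\to0}\kappa\ge(\lambda\nu^2)^{-1}$. Since $\Theta=1$ here, the blocks \eqref{prec1}--\eqref{prec2} remove this dependence on $\lambda$.
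\end{remark}

\section{Two-sided bounds for the cost functional and their efficiency}
\label{Sec:Cost}

In this section, $h=0$, also in the definition of $\Theta$. Let $(y,p)$ solve \eqref{system}, let $(\eta,\zeta)\in V_0\times V_0$ be any approximation, and put $e=(\eta-y,\zeta-p)$. The minorants of \cite{W} consist of the Lagrangian
\begin{align*}
 \cL(\eta,\zeta)=\tfrac12\|\nabla\eta-\bg\|^2+\re\langle B\eta,\zeta\rangle-\tfrac12\|\zeta\|^2
\end{align*}
and a correction built from four residuals. Since $\cL$ is quadratic and stationary at $(y,p)$,
\begin{align}\label{taylor}
 \cL(\eta,\zeta)-\cJ^*=\tfrac12\langle\cA e,e\rangle .
\end{align}

\subsection{Weighted majorants}

For fluxes $\btau,\bxi\in H(\operatorname{div},\Omega)$, the residuals of \eqref{system} are
\begin{align*}
 \cR_1&=ib\eta-\nabla\cdot\btau-\zeta,&\cR_2&=a\nabla\eta-\btau,\\
 \cR_3&=-ib\zeta-\nabla\cdot\bxi,&\cR_4&=a\nabla\zeta+\nabla\eta-\bg-\bxi .
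\end{align*}
A \emph{weight vector} $w=(w_1,\dots,w_4)$ consists of measurable functions that are bounded above and below by positive constants. We define
\begin{align*}
 \cM_w^2=\sum_{j=1}^4\int_\Omega\frac{|\cR_j|^2}{w_j}\,dx,\qquad P_w=M_{w_3}+K_{w_4},\qquad R_w=M_{w_1}+K_{w_2},
\end{align*}
and $\cP_w=\diag(P_w,R_w)$, with the norm $\|\cdot\|_w$. Sums of residual norms with the Friedrichs constant as a factor, as used in \cite{LRW,W}, are within a factor of two of $\cM_w$ for constant weights. As usual for functional estimates (see \cite{Repin}),
\begin{align}\label{dual}
 \min_{\btau,\bxi}\cM_w=\|\cA e\|_{\cP_w^{-1}} .
\end{align}
Indeed, we have
\begin{align*}
 \langle\cA e,(z,q)\rangle=\int_\Omega\big(\cR_1\bar q+\cR_2\cdot\nabla\bar q+\cR_3\bar z+\cR_4\cdot\nabla\bar z\big)\,dx,
\end{align*}
which gives one inequality. With $(z,q)=\cP_w^{-1}\cA e$, equality holds for the fluxes determined by $\cR_2=w_2\nabla q$ and $\cR_4=w_4\nabla z$.

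The error may be measured with a different weight vector $w'$. We define the efficiency index and its spread by
\begin{align*}
 I_{\mathrm{eff}}(\eta,\zeta)=\frac{\min_{\btau,\bxi}\cM_w}{\|e\|_{w'}},\qquad\kappa(w,w')=\frac{\sup_{e\ne0}I_{\mathrm{eff}}}{\inf_{e\ne0}I_{\mathrm{eff}}}.
\end{align*}
If $\cM_w$ is a guaranteed bound for $\|e\|_{w'}$, then the supremum of its efficiency index is at least $\kappa(w,w')$, even with optimal fluxes.

\subsection{Optimal weights}

Let $P$ and $R$ be given by \eqref{prec1} or \eqref{prec2}, and let $w^*$ consist of the coefficients of $R_{w^*}=R/14$ and $P_{w^*}=(P+M)/14$. These weights are explicit in Case 1, for $k=0$, and for constant $\sigma$. Otherwise, $w_3^*$ contains the solution of \eqref{neumann}. We set
\begin{align*}
 \cJ^\ominus=\cL(\eta,\zeta)-\tfrac12\cM_{w^*}^2,\qquad\cJ^\oplus=\cL(\eta,\zeta)+\tfrac12\cM_{w^*}^2 .
\end{align*}

\begin{theorem}\label{thm:cost}
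Let $h=0$, and let the mode and the desired gradient be arbitrary.
\begin{enumerate}
\item[(i)] For all coefficients satisfying \eqref{coeff}, all $\eta,\zeta\in V_0$ and all fluxes, $\cJ^\ominus\le\cJ^*\le\cJ^\oplus$. Moreover,
\begin{align*}
 \|e\|_{w^*}^2\le\min_{\btau,\bxi}\big(\cJ^\oplus-\cJ^\ominus\big)\le34^2\,\Theta\,\|e\|_{w^*}^2 .
\end{align*}
\item[(ii)] There are coefficients satisfying \eqref{coeff} for which $\kappa(w,w')\ge c\sqrt\Theta$ for all weight vectors $w$ and $w'$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Friedrichs' inequality gives $M\le K/(2\pi^2)$, so that $P\le P+M\le\frac{14}{13}P$. By Proposition~\ref{prop:upper},
\begin{align*}
 \|e\|_{w^*}\le\|\cA e\|_{\cP_{w^*}^{-1}}\le14\big(1+\sqrt{2\Theta}\big)\|e\|_{w^*}\le34\sqrt\Theta\,\|e\|_{w^*}.
\end{align*}
Together with \eqref{dual}, this proves the second assertion and shows that $|\langle\cA e,e\rangle|\le\cM_{w^*}^2$. The first assertion now follows from \eqref{taylor}.

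(ii) We may assume that $\Theta\ge60$, and we use the laminate in the variables \eqref{scaled}. The rescaling maps weight vectors to weight vectors. Write $\kappa=\kappa(w,w')$. By \eqref{dual}, after multiplying $w'$ by a positive number,
\begin{align}\label{twonorm}
 \|U\|_{w'}\le\|\cA U\|_{\cP_w^{-1}}\le\kappa\|U\|_{w'}\qquad\forall\,U .
\end{align}
We pass to the geometric means $\tilde w_j=(w_jw_j')^{1/2}$. The Cauchy--Schwarz inequality gives $\|\cP_{\tilde w}U\|_{\cP_w^{-1}}\le\|U\|_{w'}$. Hence $\cA^{-1}\cP_{\tilde w}$ is a contraction for $\|\cdot\|_{w'}$, and its spectral radius is at most one. This operator is self-adjoint for the equivalent inner product $\cP_{\tilde w}$, so it is also a contraction for $\|\cdot\|_{\tilde w}$. This means that $\|U\|_{\tilde w}\le\|\cA U\|_{\cP_{\tilde w}^{-1}}$ for all $U$. Lemma~\ref{lem:schur} yields $P_{\tilde w}\le S_1$ and $R_{\tilde w}\le S_2$.

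The second inequality in \eqref{twonorm} implies
\begin{align*}
 K_a(v)^2\le\kappa^2P_{w'}(v)R_w(v),\qquad K_a(v)^2\le\kappa^2P_w(v)R_{w'}(v).
\end{align*}
We insert $v=\phi\,e^{imx_1}$ with $\phi\in C_c^\infty(\Omega)$, divide by $m^4$, and let $m\to\infty$. Concentrating $\phi$ at Lebesgue points then gives $a^2\le\kappa^2w_4'w_2$ and $a^2\le\kappa^2w_4w_2'$ almost everywhere. Therefore $a\le\kappa(\tilde w_2\tilde w_4)^{1/2}$, and \eqref{cont} holds for $P_{\tilde w}$ and $R_{\tilde w}$. Summing over the bumps and applying Proposition~\ref{prop:bumps} as before, we obtain $\kappa\gtrsim\sqrt\Theta$.
\end{proof}

\subsection{A lower bound that involves only the cost}

The obstruction is also visible without choosing an error norm, and it persists if the weights are tuned to the approximation at hand. We call $(\eta,\zeta)$ \emph{dual feasible} if it satisfies the first equation of \eqref{system}. In that case, $\cA e=(0,r)$ with $r=B\eta-M\zeta$, and $\zeta-p=-S_2^{-1}r$. By \eqref{taylor},
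\begin{align}\label{dualgap}
 \cJ^*-\cL(\eta,\zeta)=\tfrac12\|r\|_{S_2^{-1}}^2\ge0 .
\end{align}
So $\cL(\eta,\zeta)$ is itself a guaranteed minorant. We call a form $R$ \emph{reliable} if $\frac12\|r\|_{R^{-1}}^2$ bounds the distance \eqref{dualgap} from above for all dual feasible pairs.

\begin{proposition}
Let $h=0$, $k=0$ and $\sqrt\lambda\,\overline\nu\le1$, so that $\Theta=\overline\nu/\underline\nu$. The form $R=M+\underline aK_a$ is reliable and overestimates \eqref{dualgap} by at most the factor $\Theta$. If $\Theta\ge60$, then for the laminate of Subsection~\ref{SSec:Laminate} there is a single dual feasible pair for which every reliable form of second order overestimates \eqref{dualgap} by at least the factor $c\,\Theta$.
\end{proposition}

\begin{proof}
Since $\cA$ is invertible, every $r\in H^{-1}(\Omega)$ occurs. Hence $R$ is reliable if and only if $R\le S_2=M+K_aK^{-1}K_a$. The first assertion follows from $\underline aK_a\le K_aK^{-1}K_a\le\overline aK_a$.

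For the second assertion, we use the variables \eqref{scaled} and choose the pair with $r=K_av$, where $v$ is the sum of all bumps. For $h=0$, forms of second order are additive over the bumps. Proposition~\ref{prop:bumps} gives
\begin{align*}
 0<\|r\|_{S_2^{-1}}^2\le K(v)\lesssim\rho^d,\qquad\|r\|_{R^{-1}}^2\ge\frac{K_a(v)^2}{R(v)}\gtrsim\rho^{d+1}.
\end{align*}
Since $\rho\gtrsim\Theta$, the assertion follows.
\end{proof}

\section{Conclusions and outlook}
\label{Sec:Concl}

The two cost functionals of \cite{W} behave differently once the diffusion coefficient varies. For a desired state, second-order blocks give a fully robust block-diagonal preconditioner. For a desired gradient, the best possible worst-case condition number on the unit square or cube with uniform grids is of order $\sqrt\Theta$. The cost parameter, the frequency and the contrast of $\sigma$ cause no loss on their own, whereas a loss in the contrast of $\nu$ cannot be avoided. The same holds for the efficiency of weighted functional majorants.

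Several questions remain open. Theorem~\ref{thm:main} concerns condition numbers, and it does not by itself bound the number of MinRes iterations from below. It does not cover block-triangular preconditioners, or blocks that combine several elliptic solves. The lower bound in Theorem~\ref{thm:cost} refers to arbitrary conforming approximations, which is the setting of functional estimates, and better efficiency may be possible for Galerkin solutions on fine meshes. Finally, our example has many thin layers. It would be useful to characterize the material geometries for which second-order blocks are robust.

\end{document}
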